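# A short proof of the generalization bound for GRLVQ networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hammer, Strickert, and Villmann stated a dimension-independent margin bound for two-class prototype classifiers with adaptive diagonal metric, bounded inputs, and bounded prototypes. We prove this bound by a single induction on the number of examples. The induction step exchanges two examples and applies the parallelogram law. The only result quoted is McDiarmid's inequality: no Rademacher or Gaussian complexity, contraction theorem, or Khintchine inequality is needed. The proof gives explicit constants and applies to any number of classes.

**Keywords:** LVQ, adaptive metric, margin bounds, uniform convergence, elementary proof

## 1. Introduction

Learning vector quantization (LVQ) classifies an input by the label of the closest of a few trained prototypes [10]. Relevance LVQ (RLVQ) [4] and generalized relevance LVQ (GRLVQ) [9] also train a diagonal metric, which adds one parameter per input dimension. Nevertheless, for bounded inputs and prototypes, the generalization error can be controlled by the margin, whatever the dimension. Crammer et al. gave a bound of this kind for the Euclidean metric [6], and Hammer, Strickert, and Villmann gave one for adaptive diagonal metrics [8]. The derivation in [8] combines four results of Bartlett and Mendelson on Rademacher and Gaussian complexities [2]. Schneider, Biehl, and Hammer later treated full matrices within the same theory [15].

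The shortest derivations that we know of come from general tools for Rademacher averages. After a concentration inequality, they take four steps:

- The sample is symmetrized.
- The loss is removed by a contraction inequality, which is proved by induction over the examples [13].
- The minimum over the prototypes is resolved. This takes either a further induction over the prototypes [3, 14] or Maurer's vector form of contraction, which rests on a Khintchine inequality [11].
- The remaining sums of random signs are estimated by their second moments.

Maurer's treatment of $k$-means [11] is the closest model, and it carries over to LVQ with little change.

The aim of this note is to replace these four steps by one short induction, given in full. The idea is to prove a stronger statement, in which an arbitrary linear function of the network parameters is added to the generalization gap. One example can then be removed at the price of shifting this linear function, and the parallelogram law tells us what the shift costs.

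We first fix the notation for GRLVQ networks. We then derive the bound and check that it contains the bound of [8]. Finally, we discuss the origin of the ingredients and two variations.

## 2. Generalized relevance learning vector quantization

A network for the classes $1,\dots,C$, where $C\ge2$, has prototypes $w^1,\dots,w^p\in\mathbb R^n$ with fixed labels $c_1,\dots,c_p$. Every class has at least one prototype. The network also has relevance terms $\lambda_i\ge0$ with $\sum_i\lambda_i=1$. They form a diagonal matrix $\Lambda$ and define
$$d^\lambda(x,w)=\sum_{i=1}^n\lambda_i(x_i-w_i)^2=\langle x-w,\Lambda(x-w)\rangle .$$
The output $f(x)$ of the network $f$ is the label of a prototype that minimizes $d^\lambda(x,w^r)$. Ties may be broken in any measurable way. The margin on an example $(x,y)$ is
$$M_f(x,y)=\min_{r:\,c_r\ne y}d^\lambda(x,w^r)-\min_{r:\,c_r=y}d^\lambda(x,w^r).$$
Thus $f(x)\neq y$ implies $M_f(x,y)\le0$.

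RLVQ and GRLVQ are two ways of fitting the prototypes and relevance terms to data. The bound below is uniform in these parameters, so the training rule plays no role.

## 3. Generalization bounds

Fix $B>0$, $\rho>0$, and $\delta\in(0,1)$. Let $P$ be a distribution on the examples $z=(x,y)$ with Euclidean length $\|x\|\le B$, and let $z_1,\dots,z_m$ be drawn independently from $P$. Let $\mathcal F$ be the set of networks with $\|w^r\|\le B$ for all $r$. The ramp loss
$$L(a)=\min\{1,\max\{0,1-a/\rho\}\}$$
has Lipschitz constant $1/\rho$. We compare the true error with the empirical margin error,
$$E_P(f)=P(f(x)\ne y),\qquad \hat E^L_m(f)=\frac1m\sum_{i=1}^mL(M_f(z_i)).$$

The main result of [8] states, for $C=2$ and a universal constant $K$, that with probability at least $1-\delta$ all $f\in\mathcal F$ satisfy
$$E_P(f)\le\hat E^L_m(f)+\frac{8Kp(p-1)B(B+1)(B+2)}{\rho\sqrt m}+\Big(1+\frac{8Kp(p-1)}{\rho}\Big)\sqrt{\frac{\ln(4/\delta)}{2m}}. \tag{1}$$
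We now derive a somewhat sharper inequality.

**Linear coordinates.** Put
$$\tilde x=(\sqrt2\,x,\;B),\qquad t^r=\big(-\sqrt2\,\Lambda w^r,\;\langle w^r,\Lambda w^r\rangle/B\big).$$
Both vectors have length at most $\sqrt3B$, because $0\le\lambda_i\le1$. Moreover, $d^\lambda(x,w^r)=\langle x,\Lambda x\rangle+\langle t^r,\tilde x\rangle$. The first summand cancels in the margin, so the loss $L(M_f(z))$ equals
$$\ell_t(z)=L\Big(\min_{r:\,c_r\ne y}\langle t^r,\tilde x\rangle-\min_{r:\,c_r=y}\langle t^r,\tilde x\rangle\Big),\qquad t=(t^1,\dots,t^p).$$
Let $T\subset\mathbb R^{p(n+1)}$ be the set of vectors $t$ arising from $\mathcal F$. Let $v_r(z)$ be the vector with $p\tilde x/\rho$ in block $r$ and zeros elsewhere. A minimum changes by at most the sum of the absolute changes of its arguments. Hence, for $s,t\in T$,
$$|\ell_t(z)-\ell_s(z)|\le\frac1\rho\sum_{r=1}^p|\langle t^r-s^r,\tilde x\rangle|=\mathbb E_r\,|\langle t-s,v_r(z)\rangle|, \tag{2}$$
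where the index $r$ on the right is uniformly random. The lengths satisfy
$$\|t\|\le R:=\sqrt{3p}\,B,\qquad\|v_r(z)\|\le G:=\sqrt3\,pB/\rho .$$

**The induction.** Write $\Delta_t(z)=\int\ell_t\,dP-\ell_t(z)$. We claim that for every $k\ge0$ and every vector $u$,
$$\Phi_k(u):=\mathbb E\,\sup_{t\in T}\Big(\langle t,u\rangle+\sum_{i=1}^k\Delta_t(z_i)\Big)\le R\sqrt{\|u\|^2+4kG^2}. \tag{3}$$
By (2), the expression in parentheses is Lipschitz in $t$, uniformly in the examples. Its supremum over the bounded set $T$ is therefore a uniform limit of maxima over finite subsets. So the supremum is measurable, and we may assume in proving (3) that $T$ is finite.

For $k=0$, (3) is the Cauchy–Schwarz inequality. For $k\ge1$, hold $z_1,\dots,z_{k-1}$ fixed and put
$$A(t)=\langle t,u\rangle+\sum_{i<k}\Delta_t(z_i).$$
Draw examples $z,z'$ from $P$ and a uniform index $r$, all independently, and set $v=v_r(z)$. Let $s$ maximize $A(t)+\Delta_t(z)$ and let $s'$ maximize $A(t)+\Delta_t(z')$, with ties broken by a fixed ordering of $T$. Then
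$$
\begin{aligned}
\mathbb E\max_t\big(A(t)+\Delta_t(z)\big)
&=\mathbb E\big[A(s)+\ell_s(z')-\ell_s(z)\big]\\
&=\mathbb E\Big[\tfrac12\big(A(s)+A(s')\big)+\ell_{s'}(z)-\ell_s(z)\Big]\\
&\le\mathbb E\Big[\tfrac12\big(A(s)+A(s')\big)+|\langle s'-s,v\rangle|\Big]\\
&\le\tfrac12\,\mathbb E\Big[\max_t\big(A(t)+2\langle t,v\rangle\big)+\max_t\big(A(t)-2\langle t,v\rangle\big)\Big].
\end{aligned}\tag{4}
$$
The first line holds because $z'$ is independent of $s$. For the second, exchanging $z$ and $z'$ exchanges $s$ and $s'$, so that $\mathbb EA(s)=\mathbb EA(s')$ and $\mathbb E\ell_s(z')=\mathbb E\ell_{s'}(z)$. The third line is (2). For the fourth, insert into the first maximum whichever of $s,s'$ has the larger inner product with $v$, and insert the other into the second.

Now average (4) over $z_1,\dots,z_{k-1}$, which are independent of $v$. The induction hypothesis, the concavity of the square root, and the parallelogram law give
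$$
\begin{aligned}
\Phi_k(u)&\le\tfrac12\,\mathbb E\big[\Phi_{k-1}(u+2v)+\Phi_{k-1}(u-2v)\big]\\
&\le R\;\mathbb E\sqrt{\tfrac12\|u+2v\|^2+\tfrac12\|u-2v\|^2+4(k-1)G^2}\\
&=R\;\mathbb E\sqrt{\|u\|^2+4\|v\|^2+4(k-1)G^2}.
\end{aligned}
$$
Since $\|v\|\le G$, this proves (3).

**Concentration.** We use McDiarmid's inequality [12] in the following form. If a measurable function $D$ of $m$ independent random variables changes by at most $1/m$ whenever one variable is replaced, then
$$D\le\mathbb ED+\sqrt{\ln(1/\delta)/(2m)}$$
with probability at least $1-\delta$.

Since $0\le\ell_t\le1$, this applies to $D=\sup_{t\in T}\frac1m\sum_i\Delta_t(z_i)$. By (3), we have $\mathbb ED=\Phi_m(0)/m\le2RG/\sqrt m$. A misclassified example has loss $1$, so $E_P(f)-\hat E^L_m(f)\le D$ for all $f\in\mathcal F$. Inserting $R$ and $G$, we have proved the following.

**Theorem.** *Fix $\rho>0$, $\delta\in(0,1)$, and the labels of $p$ prototypes, representing each of $C\ge2$ classes at least once. Suppose that $\|x\|\le B$ almost surely. With probability at least $1-\delta$ over $m$ independent examples, every network with prototypes of length at most $B$ and nonnegative relevance terms summing to $1$ satisfies*
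$$E_P(f)\le\hat E^L_m(f)+\frac{6\,p^{3/2}B^2}{\rho\sqrt m}+\sqrt{\frac{\ln(1/\delta)}{2m}}. \tag{5}$$

This contains (1) for all values of the parameters. Indeed, $2\sqrt{p-1}\le p\le2(p-1)$ and $5B\le(B+1)(B+2)$, so
$$6p^{3/2}B^2\le6\big(2(p-1)\big)^{3/2}B^2\le6\sqrt2\,p(p-1)B^2\le2p(p-1)B(B+1)(B+2). \tag{6}$$
The last term of (5) is also smaller than the last term of (1). Hence (1) holds for every $K\ge1/4$.

## 4. Discussion

The contribution of this note is the proof. The order of the bound is already accessible by known methods: up to a factor $\sqrt2$, the case $u=0$ of (3) follows from symmetrization and Maurer's inequality [11].

The individual moves also have precedents. Linearizing differences of distances is standard and is used in [8]. The identity $\mathbb E\ell_s(z')=\mathbb E\ell_{s'}(z)$ underlies the theory of algorithmic stability [5]. The last line of (4) is the two-maximizer device from the contraction proofs of Meir and Zhang [13] and Maurer [11], which are the closest earlier arguments. A square root of the form in (3) serves as the potential in the analysis of online linear games by Abernethy, Bartlett, Rakhlin, and Tewari [1].

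The saving comes from combining these moves. The exchange of $z$ and $z'$ already supplies the two maximizers, so no symmetrized process has to be introduced. Inequality (2) is needed only on average over $r$, so the minimum over the prototypes requires neither a second induction nor a Khintchine inequality. The free vector $u$ absorbs each example as it is removed, so no random sum is left to estimate.

It matters that the proof works with the real-valued margin throughout. In [8], the Gaussian complexity is taken of a $\{-1,1\}$-valued class, and the two-prototype case is then estimated by [2, Lemma 22], which concerns real-valued linear functions. Read literally, that step fails. For $n\ge m$ and equal relevance terms, the two prototypes $\pm Bm^{-1/2}\sum_{i\le m}\varepsilon_ie_i$ assign arbitrary labels $\varepsilon_i\in\{-1,1\}$ to the scaled unit vectors $Be_1,\dots,Be_m$. The empirical complexity of the thresholded class on these points therefore does not decay with $m$. Section 3 shows that the statement (1) is correct nonetheless.

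We have kept the prototype labels fixed, as in [8]. For two classes, (1) remains true if the labels are trained as well, provided both labels occur. Repeating prototypes does not change the margin, so we may give each class exactly $p-1$ of them. The theorem with $2(p-1)$ fixed labels then applies, and (6) covers the resulting constant.

Two variations follow from the same proof. First, we used only that $\Lambda$ is symmetric with eigenvalues in $[0,1]$. Thus (5) also holds uniformly over full matrices of this kind, shared by all prototypes; compare [15].

Second, the induction uses only that $|\ell_t(z)-\ell_s(z)|$ is at most an average of terms $|\langle t-s,v(z)\rangle|$, together with the bounds $R$ and $G$. A different average makes the bound linear in $p$. With $a_r=\langle t^r-s^r,\tilde x\rangle$, we have
$$|\ell_t(z)-\ell_s(z)|\le\frac2\rho\max_r|a_r|\le\frac2\rho\,\mathbb E_\sigma|\langle\sigma,a\rangle|$$
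for uniform $\sigma\in\{-1,1\}^p$, because $a_r=\mathbb E_\sigma[\sigma_r\langle\sigma,a\rangle]$. We may therefore use the vectors $v_\sigma(z)=\frac2\rho(\sigma_1\tilde x,\dots,\sigma_p\tilde x)$, for which $G=2\sqrt{3p}\,B/\rho$. This replaces $6p^{3/2}$ in (5) by $12p$, the same order in $p$ as the routes described in the introduction. Deeper methods reduce the dependence to $\sqrt p$ at the cost of logarithmic factors in $m$ [7]. We do not obtain that rate here.
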